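\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
\textbf{Operator Norm Universality for Large Powers of Wigner Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Off-diagonal entries of large powers of real Wigner matrices are known to be asymptotically normal. This work shows that the powers are universal as whole matrices. Let \(A=n^{-1/2}(a_{ij})\) be symmetric, with \((a_{ij})_{i\le j}\) i.i.d., centered, of variance one, and with finite moments of all orders; their law may be discrete. If \(p\to\infty\) and \(p\le n^{2/3-\epsilon},\) then \(A\) can be coupled with a GOE matrix \(G\) so that \(\|A^p-G^p\|=o(\|A^p\|)\) in probability. For fixed \(p,\) this is impossible unless the entries are Gaussian. Such a coupling also exists for the resolvent at any fixed energy, in the bulk or at the edge, on every vanishing scale that exceeds the eigenvalue spacing by a factor \(n^\epsilon.\) If moreover the entries have a positive \(C^1\) density whose logarithmic derivative has finite moments, then any \(o(n)\) prescribed eigenvectors are within \(o(1),\) in operator norm, of a Haar distributed frame. For non-Gaussian entries, \(cn\) consecutive eigenvectors never are. The proofs combine a martingale embedding, an entropy bound, and the curvature of the orthogonal group.
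\end{abstract}

\section{Introduction}

Since the work of Wigner~\cite{wigner}, a guiding expectation in random matrix theory has been that a large symmetric matrix \(A\) with independent entries can be traded for a matrix \(G\) from the Gaussian orthogonal ensemble (GOE). The law of \(G\) is invariant under orthogonal conjugation, so its eigenbasis is Haar distributed. Other entry distributions have no such symmetry, and the question is how much of it reappears as the dimension \(n\) grows. The known answers fall mostly into three groups, concerning \((i)\) a few projections of eigenvectors, \((ii)\) particular statistics of many coordinates, and \((iii)\) spectra of polynomials in random matrices.

Group \((i)\) starts with the comparison theorems of Knowles and Yin~\cite{ky} and of Tao and Vu~\cite{tv}; the latter covers \(n^{c}\) coordinates at once under a four moment condition. Bourgade and Yau~\cite{by} obtained asymptotic normality without moment matching, Marcinek and Yau~\cite{my} joint normality of finitely many projections, and Benigni and Lopatto~\cite{bl} quantitative versions. Group \((ii)\) includes global fluctuations of the squared coordinates~\cite{bg}, eigenstate thermalization~\cite{ces}, order statistics of edge eigenvectors~\cite{bbs}, and Gumbel laws for the largest coordinate~\cite{osman}. Each of these statistics has needed an argument of its own. Group \((iii)\) is the theory of strong convergence (\cite{ht}, \cite{anderson}, \cite{bvh}). It shows, for instance, that \(\|f(A)\|\) and \(\|f(G)\|\) are close, but it does not place the matrices \(f(A)\) and \(f(G)\) near each other.

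Diaconu~\cite{diaconu} proposed a broader picture. Using the counting method of Sinai and Soshnikov~\cite{ss}, she derived central limit theorems for single entries of \(A^p,\) \(p=n^{o(1)},\) and suggested that taking powers acts as a central limit theorem on the entire matrix, with Haar behavior of the eigenvectors as a consequence. Theorem 3 of \cite{diaconu} formulates the latter uniformly over bounded continuous functions of the whole eigenbasis. This is too much to ask: a matrix of random signs takes finitely many values, whereas the eigenbasis of a Gaussian matrix has no atoms. A valid form of the picture requires both a target and a topology. Only about \(np^{-3/2}\) eigenvalues contribute to \(A^p,\) which makes \(G^p\) the natural target. The topology has to tolerate discrete laws, and it should still detect a single atypical direction.

This paper establishes the picture in operator norm, for every entry law with finite moments. The powers \(A^p\) and \(G^p\) can be coupled with vanishing relative error when \(1\ll p\le n^{2/3-\epsilon},\) and so can the resolvents at a fixed energy on mesoscopic scales. Under an additional regularity condition on the entries, any \(o(n)\) prescribed eigenvectors can be coupled with a Haar frame. Neither \(p\to\infty\) nor \(o(n)\) can be relaxed. These statements cover all bounded test functions that are Lipschitz in operator norm at once, and they reach objects with almost \(n^2\) degrees of freedom. No result of \cite{diaconu} is used.

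Several ideas are borrowed. Passing through a matrix with a Gaussian component goes back to Johansson~\cite{johansson}, and to \cite{by} for eigenvectors. Here the component is produced by the martingale coupling of Eldan, Mikulincer and Zhai~\cite{emz}, applied only inside a spectral window, while resolvents are followed along characteristics as in von Soosten and Warzel~\cite{vsw}. Logarithms of \(n,\) which would be fatal for slowly growing \(p,\) are avoided with the variational method of Catoni and Giulini~\cite{cg} and Zhivotovskiy~\cite{zh}. Deducing Gaussianity of almost eigenvectors from entropy is in the spirit of Backhausz and Szegedy~\cite{bs}, who treated random regular graphs, and the density bound behind it uses Ball's method (\cite{ball}, \cite{rv}).

\section{Main Results}

Throughout, \(A=n^{-1/2}(a_{ij})\in\R^{n\times n}\) is symmetric, and \((a_{ij})_{i\le j}\) are independent copies of a fixed random variable \(\xi\) with
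\begin{equation}\label{W}\tag{W}
\E[\xi]=0,\qquad \E[\xi^2]=1,\qquad \E[|\xi|^q]<\infty\quad\text{for all }q\in\mathbb N.
\end{equation}
A GOE matrix \(G\) has entries of variance \((1+\one_{i=j})/n.\) The operator and Frobenius norms are \(\|\cdot\|\) and \(\|\cdot\|_F.\) For random matrices of equal size, let
\[\dd(X,Y)=\inf \E[\min(1,\|X-Y\|)],\]
the infimum being over all couplings. This is a metric on laws. By Kantorovich duality, \(\dd(X,Y)\to0\) if and only if \(\E[F(X)]-\E[F(Y)]\to0\) uniformly over functions \(|F|\le1\) that are \(1\)-Lipschitz in operator norm. All limits are taken as \(n\to\infty.\)

\begin{theorem}\label{thpow}
Assume (\ref{W}) and fix \(\epsilon>0.\) If \(p\in\mathbb N,\) \(p\to\infty\) and \(p\le n^{2/3-\epsilon},\) then
\[\dd(2^{-p}A^p,2^{-p}G^p)\to0.\]
\end{theorem}

In this range \(\|A^p\|=(1+o(1))2^p\) in probability, so the error is small relative to \(A^p.\) Powers see the two edges of the spectrum, and Theorem~\ref{thpow} is a consequence of a result valid at every energy.

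\begin{theorem}\label{thres}
Assume (\ref{W}) and fix \(E\in[-2,2],\) \(\epsilon>0.\) Let \(\eta\to0,\) with \(\eta\ge n^{-1+\epsilon}\) if \(|E|<2\) and \(\eta\ge n^{-2/3+\epsilon}\) if \(|E|=2.\) There is a coupling of \(A\) and \(G,\) depending on \(E\) and \(\eta,\) such that for both \(z=\pm E+i\eta,\)
\[\eta\,\|(A-z)^{-1}-(G-z)^{-1}\|\to0\quad\text{in probability}.\]
Under this coupling, \(\|f((A\mp E)/\eta)-f((G\mp E)/\eta)\|\to0\) in probability for every continuous \(f:\R\to\mathbb C\) vanishing at infinity.
\end{theorem}

The operator norm controls directions that are chosen after the matrix has been seen. The following application illustrates this.

\begin{corollary}
Let \(T_n\) be any nonempty deterministic subset of the unit sphere, and \(w_n=\E[\sup_{x\in T_n}|\langle u,x\rangle|]\) for \(u\) uniform on the sphere. Under the assumptions of Theorem~\ref{thpow},
\[2^{-p}\sup_{x\in T_n}x^TA^px-w_n^2\to0\quad\text{in probability}.\]
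For \(T_n=\{\pm n^{-1/2}\}^n,\) the normalized supremum tends to \(2/\pi.\)
\end{corollary}

Consider now individual eigenvectors. Let \(\lambda_1\ge\dots\ge\lambda_n\) be the eigenvalues of \(A,\) and \(u_1,\dots,u_n\) orthonormal eigenvectors with independent uniform signs. For \(I\subset\{1,\dots,n\},\) let \(U_I\) have columns \((u_i)_{i\in I}.\) A \textit{\(k\)-frame} is a matrix with \(k\) orthonormal columns, and \(O_k\) denotes a Haar distributed \(k\)-frame in \(\R^n.\)

\begin{theorem}\label{thvec}
Assume (\ref{W}), and that \(\xi\) has a density \(e^{-V}\) with \(V\in C^1(\R)\) and \(\E[|V'(\xi)|^q]<\infty\) for all \(q.\) If \(I=I_n\) is deterministic and \(|I|=o(n),\) then \(\dd(U_I,O_{|I|})\to0.\)
\end{theorem}

The indices in \(I\) may lie anywhere in the spectrum. The next result shows that the conditions \(p\to\infty,\) \(\eta\to0\) and \(|I|=o(n)\) cannot be dropped. In particular, the whole eigenbasis is close to Haar only for Gaussian entries.

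\begin{theorem}\label{thconv}
Assume (\ref{W}) and that \(\xi\) is not Gaussian. Then each of the following has a positive lower limit:

\((a)\) \(\dd(A^p,G^p)\) for fixed \(p\in\mathbb N;\)

\((b)\) \(\dd((A-z)^{-1},(G-z)^{-1})\) for fixed \(z\in\mathbb C\setminus\R;\)

\((c)\) \(\dd(U_I,O_{|I|})\) when \(I\) contains at least \(cn\) consecutive indices, for fixed \(c>0.\)
\end{theorem}

Some limitations should be noted. Theorems~\ref{thpow} and \ref{thres} stop a factor \(n^\epsilon\) short of the eigenvalue spacing, Theorem~\ref{thvec} is not proved for discrete laws, and no rates are claimed. Condition (\ref{W}) asks for more moments than \cite{diaconu} does, although it does not ask for symmetry.

The following conventions are used below. A \textit{Wigner matrix} is a matrix of the same form as \(A\) whose entry law may depend on \(n,\) each moment being bounded uniformly. An event holds \textit{w.o.p.} if its probability is \(1-O(n^{-D})\) for every \(D,\) and \(X\prec Y\) means that \(X\le n^\tau Y\) w.o.p. for every \(\tau>0.\) Let \(\mu_{sc}\) be the semicircle law, \(m(z)=\int(x-z)^{-1}d\mu_{sc},\) and define \(\gamma_i\) by \(\mu_{sc}([\gamma_i,2])=(i-\frac12)/n.\) Recall that \(z=-m-1/m\) and \(|m|\le1.\) For a Wigner matrix \(W\) with resolvent \(R=(W-z)^{-1},\) the local law and rigidity (\cite{ekyy}, \cite{bk}) state that
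\begin{equation}\label{local}
|R_{ij}-m\one_{i=j}|\prec\sqrt{\frac{\im m}{n\im z}}+\frac1{n\im z},\qquad |\lambda_i(W)-\gamma_i|\prec n^{-2/3}\min(i,n+1-i)^{-1/3},
\end{equation}
uniformly for \(|z|\le10,\) \(\im z\ge n^{-1+\tau},\) with any fixed \(\tau>0.\) They remain true if the diagonal has a different bounded variance. By Lata{\l}a's inequality~\cite{latala}, a symmetric matrix with independent centered entries \((b_{ij})_{i\le j}\) satisfies
\begin{equation}\label{lat}
\E\|(b_{ij})\|\le C\sqrt n\max_{i,j}(\E[b_{ij}^4])^{1/4}.
\end{equation}
The inequalities of Bernstein, Hanson--Wright and Chevet, Talagrand's concentration inequality for convex functions, and concentration on \(SO(n)\) are used in their standard forms~\cite{vershynin}.

The proofs are arranged as follows. Section~\ref{sgauss} gives an arbitrary Wigner matrix a Gaussian component, section~\ref{sframes} shows that random frames in spectral subspaces are nearly Haar, and section~\ref{scoup} deduces the four theorems and the corollary.

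\section{Gaussian Components}\label{sgauss}

Fix \(E,\epsilon,\eta\) as in Theorem~\ref{thres}, with \(\epsilon\le1/2\) without loss of generality. Let \(\nu=1\) if \(|E|<2,\) \(\nu=3/2\) if \(|E|=2,\) and
\[\alpha=\eta^\nu,\qquad\delta=\eta^{2-\nu},\qquad K=n\alpha,\qquad \|X\|_K^2=\|X\|^2+K^{-1}\|X\|_F^2.\]
Thus \(\alpha\le\delta\le\eta^{1/2},\) \(\alpha\delta=\eta^2\) and \(K\ge n^\epsilon\ge\eta^{-\epsilon}.\) About \(K\) eigenvalues lie within \(\eta\) of \(E,\) and \(\delta\) is the variance of the noise needed to reshuffle their eigenvectors. Say \(z\) is \textit{at scale \(\eta\)} if \(\im z\ge\eta\) and \(\dist(z,\{\pm E\})=O(\eta).\) Then \(\im m(z)\asymp\eta^{\nu-1},\) and (\ref{local}) together with \(R^*R=\im R/\im z\) gives
\begin{equation}\label{loc2}
|R_{ij}-m\one_{i=j}|\prec(n\delta)^{-1/2}\asymp K^{-1/2}\im m,\qquad \|R\|_K\le C/\eta\quad\text{w.o.p.}
\end{equation}
The goal of this section is the following statement.

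\begin{lemma}\label{lgauss}
Fix \(\kappa\in(0,\epsilon/2]\) and let \(t=\eta^\kappa\delta.\) There are a Wigner matrix \(W\) and a GOE matrix \(G\) independent of \(W\) such that \(A'=\sqrt{1-t}\,W+\sqrt t\,G\) can be coupled with \(A\) to give, for large \(n\) and both \(z=\pm E+i\eta,\)
\[\eta\,\E\|(A-z)^{-1}-(A'-z)^{-1}\|\le\eta^{\epsilon/50}.\]
\end{lemma}

What matters is that the exponent does not deteriorate as \(\kappa\to0.\) This will allow a descent to smaller scales, on which a Gaussian component of variance \(t\) mixes the eigenvectors completely. Below,
\begin{itemize}
\item \ref{smart} bounds matrix martingales without logarithmic loss;
\item \ref{sflow} locates the resolvent of \(A'\) in the eigenbasis of \(W;\)
\item \ref{ssmall} controls resolvents on all small sets of coordinates;
\item \ref{semb} proves Lemma~\ref{lgauss}.
\end{itemize}
The integrands in this section are bounded by powers of \(n,\) so estimates holding w.o.p. at each fixed time may be used inside expectations.

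\subsection{Matrix Martingales}\label{smart}

\begin{lemma}\label{lmart}
Let \(\mathcal M\) be a continuous \(\mathbb C^{n\times n}\)-valued local martingale with \(\mathcal M_0=0,\) and \(q\ge0\) a predictable process. Suppose that for all unit vectors \(x,y\in\R^n,\) the quadratic variation of \(\theta^T\mathcal M\theta',\) averaged over independent \(\theta\sim N(x,I/K)\) and \(\theta'\sim N(y,I/K),\) grows at rate at most \(q_s.\) Then
\[\E\sup_s\|\mathcal M_s\|_K^2\le CK\,\E\int q_s\,ds.\]
\end{lemma}

\begin{proof}
It suffices to treat real \(\mathcal M.\) Suppose first that \(\int q_sds\le\bar q\) for a constant \(\bar q,\) and let \(\tau\) be a stopping time. The law of \((\theta,\theta')\) has relative entropy \(K\) with respect to \(\pi=N(0,I/K)^{\otimes2}.\) By the variational formula for entropy, for \(\lambda>0\) and all \(x,y,\)
\[\lambda x^T\mathcal M_\tau y-\frac{\lambda^2\bar q}2-K\le\log\int\exp\Big(\lambda\theta^T\mathcal M_\tau\theta'-\frac{\lambda^2}2\langle\theta^T\mathcal M\theta'\rangle_\tau\Big)d\pi.\]
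The right side does not depend on \(x,y\) and has nonpositive expectation. Optimizing \(\lambda\) gives \(\E\|\mathcal M_\tau\|\le\sqrt{2K\bar q}.\) The second moment matrix of \(\theta\otimes\theta'\) dominates \(K^{-2}I,\) so \(\E\|\mathcal M_\tau\|_F^2\le K^2\bar q.\) Hence \(N=\sup_s\|\mathcal M_s\|_K\) satisfies \(\Pp(N>\lambda)\le C\sqrt{K\bar q}/\lambda.\)

In general, let \(S^2=K\int q_sds.\) Apply this bound to the increments of \(\mathcal M\) after \(\|\mathcal M\|_K\) first reaches \(\lambda,\) stopped when \(K\int_0^sq\) reaches \(c^2\lambda^2.\) It yields \(\Pp(N>2\lambda,S<c\lambda)\le Cc\,\Pp(N\ge\lambda).\) For small \(c,\) this good-\(\lambda\) inequality integrates to \(\E[N^2]\le C\E[S^2].\)
\end{proof}

\subsection{Gaussian Flow}\label{sflow}

Let \(W\) be a Wigner matrix, \(t\le\delta,\) and \(\mathcal B\) an independent standard Brownian motion in the space of symmetric matrices with the trace inner product. For \(z=\pm E+i\eta\) and \(0\le s\le\infty,\) put
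\begin{equation}\label{flow}
t_s=te^{-s},\qquad H'_s=\sqrt{1-t}\,W+\int_0^s\sqrt{2t_u/n}\,d\mathcal B_u,\qquad z_s=z+t_sm(z),\qquad R'_s=(H'_s-z_s)^{-1}.
\end{equation}
Then \(H'_\infty\) has the form \(\sqrt{1-t}\,W+\sqrt t\,G.\) Write \(r=\sqrt{1-t_s}\) and \(m=m(z).\) The relation \(z=-m-1/m\) gives \(m(z_s/r)=rm\) and
\[z_s/r-z=(1-r)(m-(rm)^{-1})=O(t|1-m^2|+t^2)=O(\eta).\]
Hence \(z_s/r\) is at scale \(\eta,\) and \(R'_s\) satisfies (\ref{loc2}) with the same \(m\) for all \(s.\) For adapted \(X,Y,\) Lemma~\ref{lmart} with \(q_s=2n^{-1}t_s\|X_s\|_K^2\|Y_s\|_K^2\) gives
\begin{equation}\label{gmart}
\E\Big\|\int X\,dH'\,Y\Big\|_K^2\le C\alpha\int t_s\,\E[\|X_s\|_K^2\|Y_s\|_K^2]\,ds.
\end{equation}
For \(M\) larger than a constant \(M_0,\) with \(M\eta\to0,\) define the \textit{window}
\begin{equation}\label{window}
P=\sum_{i:\ \dist(\gamma_i,\{\pm E\})\le M\eta}u_i(W)u_i(W)^T,\qquad Q=I-P.
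\end{equation}

\begin{lemma}\label{lloc}
For \(0\le s\le\infty,\) \(\ \eta^2\,\E\|QR'_s\|_K^2\le C(M^{-1/2}+K^{-1/2}).\)
\end{lemma}

\begin{proof}
By rigidity, \(Q|R'_0|\le C|W-\operatorname{Re}z-iM\eta|^{-1}\) w.o.p. Together with (\ref{loc2}) at scale \(M\eta,\) this gives \(\eta^2\|QR'_0\|_K^2\le C(M^{-2}+M^{\nu-2})\le CM^{-1/2}.\) It\^o's formula reads
\begin{equation}\label{ito}
dR'=-R'\,dH'\,R'+R'\mathcal E'R'\,ds,\qquad \mathcal E'=t_s(n^{-1}\tr R'-m+n^{-1}R'),
\end{equation}
and \(\|\mathcal E'\|\prec t_s(n\delta)^{-1/2}\le e^{-s}\eta K^{-1/2}.\) Multiply (\ref{ito}) by \(Q\) and use (\ref{gmart}). The function \(\phi(s)=\eta^2\E\|QR'_s\|_K^2\) then satisfies
\[\phi(s)\le C(M^{-1/2}+K^{-1/2})+C\delta^{-1}\int_0^st_u\phi(u)\,du.\]
Since \(t\le\delta,\) Gronwall's inequality concludes the proof.
\end{proof}

\subsection{Small Sets of Coordinates}\label{ssmall}

By (\ref{W}), there is a sequence \(L=\eta^{-o(1)}\) with \(L\ge\log^2(1/\eta)\) and \(\E[\xi^4\one_{|\xi|>L/3}]\le\eta^{12}.\) In the rest of this section, \(X\lesssim Y\) stands for \(X\le CL^CY.\) Let \(\Pi_S\) be the projection on the coordinates in \(S.\)

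\begin{lemma}\label{lsmall}
Let \(W\) be a Wigner matrix with \(|W_{ij}|\le2L/\sqrt n,\) and \(R\) its resolvent at a point \(z\) at scale \(\eta.\) Then w.o.p., \(\|\Pi_SR\|^2\le C/\delta\) for all \(S\) with \(|S|\le K/L^6.\)
\end{lemma}

\begin{proof}
Let \(\rho=\im m(z)\) and \(|S|=\lfloor K/L^6\rfloor.\) Denote by \(B\) the block \(W_{S^c,S},\) and by \(R^{(S)}\) the resolvent of \(W_{S^c,S^c}.\) Interlacing gives \(|\tr R-\tr R^{(S)}|\le C|S|/\eta=o(n\rho).\) So w.o.p., \(|n^{-1}\tr R^{(S)}-m|\le\rho/10\) for all such \(S,\) and then \(\|R^{(S)}\|_F^2\le2n\rho/\eta.\) Given a minor with this property and a unit vector \(x\in\R^S,\) the Hanson--Wright inequality gives
\[\Pp\big(|x^TB^TR^{(S)}Bx-n^{-1}\tr R^{(S)}|>\rho/100\big)\le4e^{-cK/L^4}.\]
Also, \(\Pp(|x^TW_{SS}x|>1/20)\le2e^{-cn/L^2}.\) The number of pairs \((S,x),\) with \(x\) in a \(\frac14\)-net, is at most \((9en/|S|)^{|S|}\le e^{CK/L^5}.\) Thus w.o.p., for all \(S,\)
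\[\|B^TR^{(S)}B-m\|\le\rho/5,\qquad\|W_{SS}\|\le1/10.\]
Now \(R_{SS}=(W_{SS}-z-B^TR^{(S)}B)^{-1}\) and \(|z+m|\ge1.\) Therefore \(\|R_{SS}\|\le2\) and \(\|\im R_{SS}\|\le C\rho.\) Finally, \(\|\Pi_SR\|^2=\|\im R_{SS}\|/\im z.\)
\end{proof}

\subsection{Proof of Lemma~\ref{lgauss}}\label{semb}

Truncate \(\xi\) at \(L/3,\) then center and normalize it. By (\ref{lat}), this changes \(A\) by \(O(\eta^3)\) in expected norm, which is negligible. Hence assume \(|\xi|\le L.\)

\medskip
\underline{Step 1.} \textit{Embedding the entries.} By Skorokhod's theorem, \(\xi=\beta_\tau\) for a Brownian motion \(\beta\) and a stopping time \(\tau\) of its own filtration \((\mathcal G_u),\) with \(\E[\tau]=1.\) The process
\[\operatorname{Var}(\xi\,|\,\mathcal G_u)=\E[(\tau-u)_+\,|\,\mathcal G_u]\]
is continuous, runs from \(1\) to \(0,\) and is at most \(L^2\one_{u<\tau}.\) Let \(\tau_0\) be the first time it equals \(t,\) and put \(v(u)=\E[(\tau-\tau_0-u)_+\,|\,\mathcal G_{\tau_0}].\) Then \(v(0)=t\) and
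\[-v'(u)=\Pp(\tau>\tau_0+u\,|\,\mathcal G_{\tau_0})\ge v(u)/L^2.\]
Define \(u(s)\) by \(v(u(s))=t_s,\) so that \(u'\le L^2.\) The continuous martingale \(\xi_s=\beta_{(\tau_0+u(s))\wedge\tau}\) has variance \(1-t_s\) and limit \(\xi.\) Its absolute moments are bounded by those of \(\xi,\) and its quadratic variation has density \(\sigma^2(s)=u'(s)\one_{\tau>\tau_0+u(s)}.\)

Independent copies of this construction produce a symmetric matrix martingale \(H_s\) in a filtration \((\mathcal F_s),\) with \(H_\infty=A.\) Each \(H_s/\sqrt{1-t_s}\) is a Wigner matrix; let \(W\) be the one at \(s=0.\) The rates \((\sigma^2_{ij}(s))_{i\le j}\) are independent given \(\mathcal F_0,\) and
\[\sigma_{ij}^2(s)\le L^2,\qquad\E[\sigma_{ij}^2(s)\,|\,\mathcal F_0]=t_s.\]
Since \(nt\ge n^{\epsilon/2},\) Bernstein's inequality gives
\begin{equation}\label{rows}
\Big|\sum_j\sigma_{ij}^2-nt_s\Big|\prec\sqrt{nt},\qquad\text{and so}\quad\max_i\sum_j\sigma_{ij}^2\le2nt\quad\text{w.o.p.}
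\end{equation}
The resolvent \(R_s=(H_s-z_s)^{-1}\) satisfies (\ref{loc2}) and \(dR=-R\,dH\,R+R\mathcal ER\,ds,\) where
\[\mathcal E_{ii}=n^{-1}\sum_j\sigma_{ij}^2R_{jj}-t_sm,\qquad\mathcal E_{ij}=n^{-1}\sigma_{ij}^2R_{ij}\quad(i\ne j).\]
Bounding \(\|\mathcal E\|\) by the largest absolute row sum yields \(\|\mathcal E\|\prec\sqrt{\delta/n}=\eta K^{-1/2}.\)

\medskip
\underline{Step 2.} \textit{The coupling.} Take \(M=\eta^{-\epsilon/10}\) in (\ref{window}), and let \(\alpha_1=M^\nu\alpha,\) \(K_1=n\alpha_1.\) The rank of \(P\) is \(O(K_1).\) Let \(\mathcal V\) be the \(\mathcal F_0\)-measurable space of symmetric matrices \(Y=PYP.\) The \(\mathcal V\)-valued martingale \(PH_sP\) has instantaneous covariance \(\frac2n\Sigma_s,\) where
\[(\Sigma_s-t_s)Y=P(h\circ Y)P,\qquad h_{ij}=\frac{\sigma_{ij}^2}{1+\one_{i=j}}-t_s,\]
and \(\circ\) is the entrywise product. On an enlarged probability space there is therefore a standard symmetric matrix Brownian motion \(\mathcal B,\) independent of \(\mathcal F_0,\) with
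\[P\,dH\,P=\sqrt{2/n}\ \Sigma_s^{1/2}(P\,d\mathcal B\,P).\]
Use this \(\mathcal B\) in (\ref{flow}), and let \(A'=H'_\infty.\) With \(X=R-R'\) and \(Z=H-H',\) the martingale part of \(-dX\) is
\begin{equation}\label{split}
X\,dH'\,R+R'\,dH'\,X+\big(RQ\,dZ\,R+RP\,dZ\,QR\big)+RP\,dZ\,PR.
\end{equation}
It suffices to consider \(s\le s_1=20\log(1/\eta)\lesssim1.\) Indeed, by (\ref{lat}), both \(H\) and \(H'\) move by at most \(\eta^3\) in expected norm between times \(s_1\) and \(\infty,\) and \(|z_{s_1}-z|\le\eta^{20}.\)

\medskip
\underline{Step 3.} \textit{Outside the window.} Rigidity gives \(P\le C(M\eta)^2\sum_\pm|W\mp E-iM\eta|^{-2}.\) Apply Lemma~\ref{lsmall} at the scales \(M\eta\) and \(\eta,\) after cutting \(S\) into pieces of the permitted size. This shows that w.o.p., for all \(|S|\le K_1,\)
\begin{equation}\label{spread}
\|\Pi_SP\|^2\lesssim\alpha_1,\qquad\|\Pi_SY\|_K^2\lesssim\alpha_1\eta^{-2}\quad\text{for }Y\in\{R,PR,QR\}.
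\end{equation}
For \(Y=R,\) there are \(O(M^\nu L^6)\) pieces, each contributing \(O(1/\delta).\) The case \(Y=PR\) follows from the first bound, and \(QR=R-PR.\)

For the integrals of \(RQ\,dH\,R\) and \(RP\,dH\,QR,\) the rate in Lemma~\ref{lmart} is at most \(\frac2n\sum_{i,j}\sigma_{ij}^2f_ig_j.\) Here \(f_i\) and \(g_j\) are the averages of \(|(QR\theta)_i|^2\) and \(|(Y\theta')_j|^2,\) with \(Y=R\) or \(Y=PR.\) Note that \(\sum_if_i\le\|QR\|_K^2.\) By (\ref{spread}), the \(\lfloor K_1\rfloor\) largest coordinates of \(f\) have sum \(\lesssim\alpha_1\eta^{-2},\) so each remaining one is \(\lesssim n^{-1}\eta^{-2}.\) The same holds for \(g.\) Use \(\sigma_{ij}^2\le L^2\) when \(f_i\) and \(g_j\) are both among the largest coordinates, and (\ref{rows}) otherwise. The outcome is
\begin{equation}\label{out}
K\eta^2q_s\lesssim\frac t\delta\,\eta^2\|QR\|_K^2+\frac{\alpha_1(t+\alpha_1)}\delta\lesssim\eta^\kappa\,\eta^2\|QR\|_K^2+M^3\delta.
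\end{equation}
The same bound holds with \(dH'\) in place of \(dH,\) as in (\ref{gmart}).

\medskip
\underline{Step 4.} \textit{Inside the window.} Let \(\omega_s\) be the supremum of \(\|P(h\circ vw^T)P\|_F\) over unit vectors \(v,w\) in the range of \(P.\) For such \(v,w\) and \(Y=\frac12(vw^T+wv^T),\) the quadratic variation of \(v^TZw\) grows at rate
\[\frac2n\|(\Sigma_s^{1/2}-t_s^{1/2})Y\|_F^2\le\frac2n\langle Y,|\Sigma_s-t_s|Y\rangle\le\frac2n\|(\Sigma_s-t_s)Y\|_F\le\frac{2\omega_s}n.\]
So the last term of (\ref{split}) has \(K\eta^2q_s\le C\omega_s/\delta.\) It will be shown that w.o.p.,
\begin{equation}\label{in}
\omega_s/\delta\lesssim M^3(\delta^{1/2}+K^{-1/2}).
\end{equation}

By bilinearity, \(v\) and \(w\) may be restricted to an \(\mathcal F_0\)-measurable \(\frac14\)-net of size \(e^{CK_1}.\) Write \(v=v^\sharp+v^\flat,\) where \(v^\sharp\) keeps the \(\lfloor K_1\rfloor\) coordinates of largest modulus. By (\ref{spread}), \(\|v^\sharp\|^2\lesssim\alpha_1\) and \(\|v^\flat\|_\infty^2\lesssim1/n.\) Split \(w\) likewise. From (\ref{rows}), \(\sum_jh_{ij}^2\lesssim nt,\) and hence \(\sum_jh_{ij}^2w_j^2\lesssim t+\alpha_1\) for every \(i.\) If \(S\) is the support of \(v^\sharp,\) then
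\[\|P(h\circ v^\sharp w^T)P\|_F\le\|P\Pi_S\|\,\|h\circ v^\sharp w^T\|_F\lesssim\alpha_1\sqrt{t+\alpha_1}.\]
The pair \((v^\flat,w^\sharp)\) is handled in the same way.

There remains \(\|P(h\circ v^\flat(w^\flat)^T)P\|_F.\) Given \(\mathcal F_0,\) this is a convex function of the independent variables \(h_{ij}\in[-L^2,L^2],\) with Lipschitz constant \(\lesssim1/n.\) The conditional mean of \(h\) is \(-\frac12t_sI,\) the variances are at most \(L^2t,\) and \(P_{ii}\lesssim\alpha_1.\) The conditional mean of the function is therefore \(\lesssim t/\sqrt n+\alpha_1\sqrt t.\) By Talagrand's inequality, its deviations are \(\lesssim\sqrt{K_1}/n\) on the whole net w.o.p. Since \(t\le\delta\) and \(\alpha_1\le M^{3/2}\delta,\) these estimates prove (\ref{in}).

\medskip
\underline{Step 5.} \textit{Conclusion.} Let \(\Delta=\sup_{s\le s_1}\eta^2\E\|X_s\|_K^2<\infty.\) Bound the first two terms of (\ref{split}) by (\ref{gmart}), and the others by Lemma~\ref{lmart} with (\ref{out}) and (\ref{in}). The drifts contribute \(O(K^{-1/2}).\) Using \(\|QR\|_K\le\|X\|_K+\|QR'\|_K\) and Lemma~\ref{lloc},
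\[\Delta\lesssim\eta^\kappa(\Delta+M^{-1/2}+K^{-1/2})+M^3(\delta^{1/2}+K^{-1/2})\lesssim\eta^\kappa\Delta+\eta^{\epsilon/20}.\]
As \(L=\eta^{-o(1)},\) the first term can be absorbed, and \(\Delta\le\eta^{\epsilon/20-o(1)}.\) This proves the lemma. \qed

\section{Random Frames}\label{sframes}

A Gaussian component makes a small set of eigenvectors behave like random vectors inside larger spectral subspaces. The first two subsections prove that such random vectors are nearly Haar (Lemma~\ref{lframe}), and the third supplies the tool that creates them (Lemma~\ref{lrot}). The parameters of section~\ref{sgauss} are not used here.

\begin{lemma}\label{lframe}
Fix \(J\in\mathbb N\) and \(\epsilon>0.\) Let \(W\) be a Wigner matrix, \(\mathcal I_1,\dots,\mathcal I_J\subset[-2,2]\) disjoint intervals that may depend on \(n,\) and \(P_b=\sum_{\gamma_i\in\mathcal I_b}u_i(W)u_i(W)^T.\) Suppose \(P_b\) has rank \(K_b\ge n^\epsilon,\) and \(k=o(\min_bK_b).\) Given \(W,\) let \(V_1,\dots,V_J\) be independent uniformly random \(k\)-frames in the ranges of \(P_1,\dots,P_J.\) Let \(\mathcal D\) be a function of \(W\) with at most \(n^{Cn}\) values. Then there is a coupling with a Haar frame \(O_{Jk}\) independent of \(\mathcal D\) such that \(\|(V_1,\dots,V_J)-O_{Jk}\|\to0\) in probability.
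\end{lemma}

\subsection{A Density Bound}

Call a matrix \textit{white} if its entries are independent \(N(0,1/n).\) Let \(z_l=E_l+i\eta_l\) for \(1\le l\le d,\) with \(|E_l|\le2\) and \(\eta_l>0,\) and put
\[\rho_l=\im m(z_l),\qquad\delta_l=\eta_l/\rho_l,\qquad\Sigma_l=\delta_l|W-z_l|^{-2}=\rho_l^{-1}\im(W-z_l)^{-1}.\]

\begin{lemma}\label{ldens}
Suppose \(\bar\delta=\max_l\delta_l\le1\) and \(n^{\epsilon/2}\le d=o(K_0),\) where \(K_0=\min_ln\eta_l\rho_l.\) Given \(W,\) let \(X\in\R^{n\times d}\) have independent columns \(x_l\sim N(0,\Sigma_l/n),\) and let \(\Gamma\in\R^{n\times d}\) be white. There is an event \(\Omega\) of probability \(1-o(1)\) such that, for an absolute constant \(C,\)
\[\Pp(\Omega,\ X\in\cdot)\le\exp\big((C\bar\delta^{1/2}+o(1))nd\big)\,\Pp(\Gamma\in\cdot).\]
\end{lemma}

\begin{proof}
Let \(w=\sqrt nW\) and \(\ell=(n/d)^{1/10}.\) Let \(\chi(x)=x\one_{|x|\le\ell}-\E[w_{11}\one_{|w_{11}|\le\ell}],\) applied to matrices entrywise. Put \(y=\sqrt n\sum_lE_lx_lx_l^T\) and \(\tilde y_{ij}=y_{ij}\one_{|y_{ij}|\le\ell^{-2}}.\) For suitable deterministic error terms, \(\Omega\) is the event that
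\begin{gather}
\|X^TX-I\|=o(1),\qquad\max_i\|X^Te_i\|^2\le2d/n,\label{g1}\\
n^{-1}\log|\det(W-z_l)|\le E_l^2/4-1/2+\bar\delta+o(1)\quad\text{for all }l,\label{g2}\\
\sum_{i<j}\tilde y_{ij}\chi(w_{ij})\ge\frac n2\sum_lE_l^2-(C\bar\delta^{1/2}+o(1))nd.\label{g3}
\end{gather}

\underline{Step 1.} \textit{The event is typical.} By (\ref{local}), \((\Sigma_l)_{ii}=1+o(1),\) while \(\|\Sigma_l\|/n\le1/K_0.\) Gaussian concentration and a net give (\ref{g1}). The left side of (\ref{g2}) increases with \(\eta_l,\) and \(\eta_l\le\bar\delta.\) So (\ref{g2}) follows from the semicircle law and the bound \(\int\log|x-E-i\eta|\,d\mu_{sc}\le E^2/4-1/2+\eta\) for \(|E|\le2.\)

With probability \(1-o(1),\) \(\sum_l\|(W-E_l)x_l\|^2\le2\bar\delta d.\) Then \(\frac12\tr(yw)=\frac n2\sum_lE_lx_l^TWx_l\) is at least the right side of (\ref{g3}). The trace norm of \(y\) is \(O(\sqrt nd),\) and \(\|w-\chi(w)\|=o(\sqrt n)\) in probability by (\ref{lat}). Hence replacing \(w\) by \(\chi(w)\) and dropping the diagonal costs \(o(nd).\) Replacing \(y\) by \(\tilde y\) costs at most \(2\ell^7\sum_{i<j}y_{ij}^4,\) which is \(o(nd)\) in probability provided \(\E[y_{ij}^4]\le C(d/n)^2\) for \(i\ne j.\)

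Given \(W,\) the centered part of \(y_{ij}\) is a sum of \(d\) independent terms of size \(n^{-1/2},\) and obeys this bound. The conditional mean is \(n^{-1/2}\sum_lE_l(\Sigma_l)_{ij}.\) For the resolvent at \(z_l,\) use \(R_{ij}=-R_{ii}\sum_{a\ne i}W_{ia}R^{(i)}_{aj}.\) By (\ref{local}), w.o.p. \(|R_{ii}|\le2\) and \(\sum_a|R^{(i)}_{aj}|^2\le C/\delta_l.\) Since \(R^{(i)}\) is independent of row \(i,\) it follows that \(\E|R_{ij}|^4\le C(n\delta_l)^{-2}.\) Thus \(\E[(\Sigma_l)_{ij}^4]\le CK_0^{-2},\) which suffices because \(d\le K_0.\)

\medskip
\underline{Step 2.} \textit{Tilting.} Let \(\varphi_l\) be the density of \(N(0,\delta_lI/n)\) on \(\R^n.\) Given \(W,\) the density of \(X\) is at most \(\prod_l|\det(W-z_l)|\,\varphi_l((W-E_l)x_l).\) Fix a value of \(X\) satisfying (\ref{g1}), and tilt the law of each \(w_{ij},\) \(i<j,\) by \(e^{\tilde y_{ij}\chi(w_{ij})}.\) The exponent is \(O(1/\ell).\) So the tilted entries have variance \(1+o(1)\) and bounded third moments, and the product of the normalizing constants is at most
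\[\exp\Big(\frac{1+o(1)}2\sum_{i<j}y_{ij}^2\Big)\le\exp\Big(\frac n4\sum_lE_l^2+o(nd)\Big).\]
When this is combined with (\ref{g2}) and (\ref{g3}), the terms \(n\sum_lE_l^2\) cancel. The density of \(X\) on \(\Omega\) is at most
\[e^{-nd/2+(C\bar\delta^{1/2}+o(1))nd}\ \tilde\E\prod_l\varphi_l((W-E_l)x_l),\]
where \(\tilde\E\) refers to the tilted law. The density of \(\Gamma\) at the same point is \((n/2\pi)^{nd/2}e^{-nd/2+o(nd)}.\) It thus remains to show that, under the tilted law and for \(Z\) with independent \(N(0,1)\) entries, the density of \(wX+Z\operatorname{diag}(\sqrt{\delta_l})\) is everywhere at most \((2\pi)^{-nd/2}e^{o(nd)}.\)

\medskip
\underline{Step 3.} \textit{Fourier inversion.} Multiplication on the right by \((X^TX)^{-1/2}\) has Jacobian \(e^{o(nd)},\) and convolution does not increase the maximum of a density. It is therefore enough to treat \(wF+\sigma Z,\) where \(F\) is a \(d\)-frame whose rows have squared norm at most \(3d/n,\) and \(\sigma^2=\frac12\min_l\delta_l.\) Note that \(d/n=o(\sigma^2).\) Bounding the Gaussian density of the component \(\sigma F^TZ\) by its maximum costs \((2\pi\sigma^2)^{-d^2/2}=e^{o(nd)}.\) What is left is the projection on \(\mathcal T=\{\Theta\in\R^{n\times d}:F^T\Theta=0\},\) whose density is at most
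\begin{equation}\label{four}
(2\pi)^{-\dim\mathcal T}\int_{\mathcal T}\big|\tilde\E\,e^{i\tr(\Theta^TwF)}\big|\,e^{-\sigma^2\|\Theta\|_F^2/2}\,d\Theta.
\end{equation}

For \(e=(i,j)\) with \(i\le j,\) write
\[(1+\one_{i=j})^{-1/2}(\Theta F^T+F\Theta^T)_{ij}=\sqrt{c_e}\,\langle v_e,\Theta\rangle\]
with \(v_e\in\mathcal T\) a unit vector, discarding those \(e\) with \(c_e=0.\) The squares of these forms add up to \(\|\Theta\|_F^2.\) Hence \(\sum_ec_ev_e\otimes v_e=I\) and \(\sum_ec_e=\dim\mathcal T,\) while \(c_e\le6d/n.\) For such a decomposition of the identity, Ball's inequality~\cite{ball} states that
\[\int_{\mathcal T}\prod_ef_e(\langle v_e,\Theta\rangle)^{c_e}d\Theta\le\prod_e\Big(\int_\R f_e\Big)^{c_e}\qquad\text{for all }f_e\ge0.\]
The integrand in (\ref{four}) has this form with \(f_e(s)=|\psi_e(\sqrt{c_e}s)|^{1/c_e}e^{-\sigma^2s^2/2},\) where \(\psi_e\) is the tilted characteristic function of \((1+\one_{i=j})^{-1/2}w_{ij}.\)

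Let \(i<j,\) fix a small \(\theta>0,\) and put \(r=\theta/\sqrt{c_e}.\) The function \(g(s)=|\psi_e(\sqrt{c_e}s)|^{2\lfloor1/(2c_e)\rfloor}\) dominates the first factor of \(f_e.\) Taylor's formula gives \(\int_{-r}^rg\le\sqrt{2\pi}(1+C\theta+o(1)).\) Since \(g\) is nonnegative and positive definite, for every \(s_0,\)
\[\int_{|s-s_0|\le r/2}g\le2\int(1-|s-s_0|/r)_+\,g(s)\,ds\le2\int(1-|s|/r)_+\,g(s)\,ds\le C.\]
As \(\sigma r\to\infty,\) this implies \(\int_{|s|>r}f_e\le C\sum_{a\ge1}e^{-\sigma^2r^2a^2/2}=o(1).\) Letting \(\theta\to0\) shows \(\int f_e\le\sqrt{2\pi}(1+o(1)),\) uniformly in \(e.\) For \(i=j\) the same argument gives \(\int f_e\le C,\) and these terms have total weight \(\sum c_e\le6d.\) Thus (\ref{four}) is at most \((2\pi)^{-nd/2}e^{o(nd)}.\)
\end{proof}

\subsection{Proof of Lemma~\ref{lframe}}

Lemma~\ref{ldens} yields a coupling in Frobenius norm. The plan is to apply it with many more columns than needed, and then to pass to operator norm by a random compression. Let \(k'=\lceil(k\min_bK_b)^{1/2}\rceil,\) so that \(k\ll k'\ll\min_bK_b\) and \(k'\ge n^{\epsilon/2}.\) Fix a large integer \(r.\) Call a quantity \textit{negligible} if it tends to zero in probability when first \(n\to\infty\) and then \(r\to\infty.\)

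In each \(\mathcal I_b\) take \(r^2\) equally spaced energies \(E_l,\) and let \(\eta_l=|\mathcal I_b|/r.\) Write \(l\in b\) for these indices, and set
\[g_b(x)=\frac{|\mathcal I_b|}{\pi r^2}\sum_{l\in b}\im\frac1{x-z_l},\qquad c_l^2=\frac{\rho_l}{\sum_{l'\in b}\rho_{l'}},\qquad\bar\Sigma_b=\sum_{l\in b}c_l^2\Sigma_l=\frac{g_b(W)}{\int g_b\,d\mu_{sc}}.\]
From \(\rho_l\asymp(2-|E_l|+\eta_l)^{1/2}\) it follows that \(\delta_l\le Cr^{-1/2},\) \(c_l^2\le Cr^{-2}\) and \(n\eta_l\rho_l\ge c(r)K_b.\) Rescale \(\mathcal I_b\) to \([0,1].\) Then \(g_b\to\one_{[0,1]}\) in \(L^1((1+|x|)^{1/2}dx)\) as \(r\to\infty,\) and the semicircle density is at most \(C(1+|x|)^{1/2}\) times its mean over the interval. Moreover,
\[\tr|g_b(W)-P_b|=\tr g_b(W)+K_b-2\sum_{\gamma_i\in\mathcal I_b}\min(g_b(\lambda_i(W)),1).\]
The local law applied to the first term and rigidity applied to the last show that \(K_b^{-1}\tr|g_b(W)-P_b|\) is negligible. Consequently, so is
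\begin{equation}\label{root}
n^{-1}\|\bar\Sigma_b^{1/2}-(n/K_b)^{1/2}P_b\|_F^2.
\end{equation}

Apply Lemma~\ref{ldens} with every \(z_l\) repeated \(k'\) times, so that \(d=Jr^2k',\) and let \(X^{(l)}\in\R^{n\times k'}\) be the corresponding blocks. Conditioning on a value of \(\mathcal D\) increases relative entropy by at most \(Cn\log n=o(nd)\) on average. Talagrand's transport inequality~\cite{talagrand} bounds the squared Wasserstein distance from a law to that of \(\Gamma\) by \(2/n\) times their relative entropy. Use it given \(\Omega\) and \(\mathcal D,\) and take \(\Gamma\) independent of everything on \(\Omega^c.\) This produces a white \(\Gamma,\) independent of \(\mathcal D,\) with
\[\E[\one_\Omega\|X-\Gamma\|_F^2]\le(Cr^{-1/4}+o(1))\,d.\]

For independent uniform signs \(\varepsilon_l,\) let \(Y_b=\sum_{l\in b}\varepsilon_lc_lX^{(l)}\) and \(\Gamma_b=\sum_{l\in b}\varepsilon_lc_l\Gamma^{(l)}.\) The average of \(\sum_b\|Y_b-\Gamma_b\|_F^2\) over the signs is at most \(Cr^{-2}\|X-\Gamma\|_F^2,\) so \(\|Y_b-\Gamma_b\|_F^2/k'\) is negligible. The matrix \((\Gamma_1,\dots,\Gamma_J)\) is white and independent of \(\mathcal D.\) Also, \(Y_b=\bar\Sigma_b^{1/2}Z_b\) with \((Z_1,\dots,Z_J)\) white and independent of \(W.\) Put \(N_b=(n/K_b)^{1/2}P_bZ_b.\) By (\ref{root}), \(\|N_b-\Gamma_b\|_F^2/k'\) is negligible, and \(\|N_b\|,\|\Gamma_b\|\le2\) with probability \(1-o(1).\)

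Finally, let \(S\) be an independent Haar \(k\)-frame in \(\R^{k'}.\) For fixed \(B,\) Chevet's inequality gives
\[\E\|BS\|\le C(\|B\|_F+\sqrt k\,\|B\|)/\sqrt{k'}.\]
Hence \(\|N_bS-\Gamma_bS\|\) is negligible. Given \(W,\) the matrices \(N_bS\) are independent isotropic Gaussian matrices in the ranges of the \(P_b.\) As \(k=o(K_b),\) they are within \(o(1)\) of their polar factors, which have the law of \(V_1,\dots,V_J.\) Likewise, \((\Gamma_1S,\dots,\Gamma_JS)\) is within \(o(1)\) of its polar factor, a Haar frame independent of \(\mathcal D.\) Letting \(r\to\infty\) slowly completes the proof. \qed

\subsection{Block Rotations}

Let \(I_1,\dots,I_J\) be disjoint sets of indices, of sizes \(K_b\ge3.\) Let \(\mathbb G=\prod_bSO(K_b)\subset O(n)\) act on these blocks and fix the other coordinates. Denote by \(\mathfrak g\) its Lie algebra, and by \(\Xi_b\) the \(I_b\times I_b\) block of a matrix \(\Xi.\)

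\begin{lemma}\label{lrot}
Let \(U\in O(n)\) have density \(e^\psi\) with \(\psi\in C^1,\) and let \(\mathbf O\) be independent of \(U\) and Haar distributed in \(\mathbb G.\) Suppose \(\frac d{ds}\psi(Ue^{sY})|_{s=0}=-\frac12\tr(Y\Xi)\) for all \(Y\in\mathfrak g,\) with \(\Xi=\Xi(U)\) skew-symmetric. Then
\[\dd(U,U\mathbf O)\le2\,\E\max_b\frac{\|\Xi_b\|}{K_b-2}.\]
The same holds for the left action.
\end{lemma}

\begin{proof}
Give \(\mathbb G\) the bi-invariant metric in which the matrices \((K_b-2)^{-1/2}(e_ie_j^T-e_je_i^T),\) for \(i<j\) in \(I_b,\) are orthonormal. Its Ricci curvature is identically \(\frac12.\) Let \(\nabla\) and \(\Delta\) be the gradient and Laplacian along the cosets \(U\mathbb G.\) Then \(\nabla\psi=\bigoplus_b\Xi_b/(K_b-2).\)

Let \(F\) be smooth and \(1\)-Lipschitz in operator norm. By Bochner's formula in its probabilistic form~\cite{hsu}, the derivative of \(e^{s\Delta}F\) in a direction \(Y\) equals \(e^{-s/2}\) times the expected derivative of \(F\) along the parallel transport of \(Y\) over a Brownian path. For a bi-invariant metric, \(\nabla_XY=\frac12[X,Y].\) Parallel transport therefore acts on \(\mathfrak g\) by conjugation, and preserves the operator norm. Thus \(|\partial_Ye^{s\Delta}F|\le e^{-s/2}\|Y\|,\) and integration by parts gives
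\[\E[F(U)]-\E[F(U\mathbf O)]=-\int_0^\infty\E[\Delta e^{s\Delta}F(U)]\,ds=\int_0^\infty\E[\partial_{\nabla\psi}e^{s\Delta}F(U)]\,ds\le2\,\E\|\nabla\psi\|.\]
Kantorovich duality yields the claim, and transposition its version for the left action.
\end{proof}

\section{Couplings}\label{scoup}

Subsections~\ref{sres}--\ref{sconv} prove Theorem~\ref{thres}, Theorem~\ref{thpow} with its corollary, Theorem~\ref{thvec}, and Theorem~\ref{thconv}, respectively. Successive couplings are glued without further comment.

\subsection{Resolvents}\label{sres}

\underline{Step 1.} \textit{A large Gaussian component.} Let \(\kappa=\epsilon/1000,\) and apply Lemma~\ref{lgauss} at the larger scale \(\hat\eta=\eta^{1-4\kappa}.\) This gives \(A'=\sqrt{1-t}\,W+\sqrt t\,G\) with \(t=\hat\eta^{\kappa+2-\nu}.\) For \(z=\pm E+i\eta\) and \(\hat z=\pm E+i\hat\eta,\) the resolvents \(R,R'\) of \(A,A'\) satisfy
\[R(z)-R'(z)=\big(I+(z-\hat z)R(z)\big)\big(R(\hat z)-R'(\hat z)\big)\big(I+(z-\hat z)R'(z)\big).\]
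The outer factors have norm at most \(\hat\eta/\eta,\) so \(\eta\,\E\|R(z)-R'(z)\|\le\eta^{-4\kappa}\hat\eta^{\epsilon/50}\to0.\) It suffices to prove the theorem for \(A'.\) Define \(\eta_*\) by \(t=\eta_*^{2-\nu}.\) Then \(\eta^{1-2\kappa}\le\eta_*\le\hat\eta,\) so that \(\eta\ll\eta_*\ll1.\)

Round the eigenvalues of \(\sqrt{1-t}\,W\) to multiples of \(n^{-2},\) which changes \(\eta R'(z)\) by \(o(1).\) The matrix becomes
\[\hat A=U_0(D+\sqrt t\,G_0)U_0^T,\]
where \(U_0\) is the eigenbasis of \(W,\) \(G_0\) is a GOE matrix independent of \(W,\) and \(D\) is diagonal. The entries of \(W\) are bounded, so \(D\) has at most \(n^{Cn}\) values. Diagonalize \(D+\sqrt t\,G_0=N\Lambda N^T\) with uniform signs. The eigenbasis of \(\hat A\) is \(\hat U=U_0N.\) Let
\[I=\{i:\dist(\gamma_i,\{\pm E\})\le\sqrt{\eta\eta_*}\},\qquad k=|I|=o(n\eta_*^\nu).\]
The next two steps prove that
\begin{equation}\label{frame}
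\dd(\hat U_I,O_k)\to0.
\end{equation}

\underline{Step 2.} \textit{Rotating the blocks.} Fix large integers \(M\) and \(1/\theta.\) Partition the set of \(x\in[-2,2]\) with \(\dist(x,\{\pm E\})\le M\eta_*\) into intervals \(\mathcal I_1,\dots,\mathcal I_J\) of length \(\theta\eta_*.\) The blocks \(I_b=\{i:\gamma_i\in\mathcal I_b\}\) have sizes \(K_b\ge cn(\theta\eta_*)^\nu.\) By rigidity, w.o.p. the entries of \(D\) within any block differ by at most \(2\theta\eta_*.\)

Given \(W\) and \(\Lambda,\) the density of \(N\) is proportional to \(\exp(\frac n{2t}\tr(DN\Lambda N^T)).\) For the left action, Lemma~\ref{lrot} applies with \(\Xi=nt^{-1/2}[D,G_0].\) The diagonal blocks of \(G_0\) are themselves Gaussian, and \(\E\max_b(n/K_b)^{1/2}\|(G_0)_b\|\le3.\) Since \(t\eta_*^\nu=\eta_*^2,\) it follows that
\begin{equation}\label{rot}
\dd(U_0N,U_0\mathbf ON)\le C\max_b\frac{\theta\eta_*}{\sqrt{tK_b/n}}+o(1)\le C\theta^{1/4}+o(1).
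\end{equation}

\underline{Step 3.} \textit{Reduction to random frames.} Split the rows of \(N_I\) into the blocks \(N_b\in\R^{K_b\times k}\) and the remaining rows \(N_0.\) The eigenvalues of \(\hat A\) with indices in \(I\) lie within \(\eta_*\) of \(\pm E\) w.o.p. With \(Q\) as in (\ref{window}) at scale \(\eta_*,\)
\[\|N_0\|=\|Q\hat U_I\|\le C\eta_*\sum_\pm\|Q(\hat A\mp E-i\eta_*)^{-1}\|.\]
Lemma~\ref{lloc} at scale \(\eta_*\) then gives \(\E\|N_0\|\le CM^{-1/4}+o(1).\)

Write \(N_b=F_bT_b,\) with \(F_b\) a \(k\)-frame and \(T_b\in\R^{k\times k},\) and stack the \(T_b\) into \(T\in\R^{Jk\times k}.\) Up to an error of norm \(\|N_0\|,\) the matrix \(U_0\mathbf ON_I\) equals \((V_1,\dots,V_J)T,\) where \(V_b=(U_0)_{I_b}\mathbf O_bF_b.\) Given \(W\) and \(N,\) the \(V_b\) are independent and uniform, as in Lemma~\ref{lframe}. The law of \(T\) given \(W\) depends only on \(D,\) so \(T\) and \((V_b)_b\) are independent given \(D.\) Lemma~\ref{lframe} with \(\mathcal D=D\) therefore replaces \((V_1,\dots,V_J),\) at cost \(o(1),\) by a Haar frame \(O_{Jk}\) independent of \(T.\)

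Since \(T^TT=I-N_0^TN_0,\) the matrix \(T\) is within \(\|N_0\|^2\) of a \(k\)-frame \(T^\circ,\) and \(O_{Jk}T^\circ\) is Haar distributed. Together with (\ref{rot}), this shows
\[\limsup_n\dd(\hat U_I,O_k)\le C(\theta^{1/4}+M^{-1/4}),\]
which proves (\ref{frame}).

\medskip
\underline{Step 4.} \textit{Conclusion.} Complete the Haar frame in (\ref{frame}) to a Haar orthogonal matrix in which it occupies the columns \(I,\) and attach independent GOE eigenvalues. This defines a GOE matrix, again called \(G.\) By rigidity, the eigenvalues of \(\hat A\) and \(G\) with a given index in \(I\) differ by \(o(\eta).\) All other eigenvalues are at distance at least \(\frac12\sqrt{\eta\eta_*}\gg\eta\) from \(\pm E.\) Hence \(\eta\|(\hat A-z)^{-1}-(G-z)^{-1}\|\to0\) in probability for both values of \(z.\) The claim about \(f\) follows because polynomials in \((x\pm i)^{-1}\) approximate \(f\) uniformly. \qed

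\subsection{Large Powers}\label{spow}

Apply Theorem~\ref{thres} with \(E=2\) and \(\eta=1/p.\) Choose a continuous \(f\) vanishing at infinity with \(f(y)=e^{y/2}\) for \(y\le1.\) Uniformly for \(|x|\le2+1/p,\)
\[(x/2)^p=f(p(x-2))+(-1)^pf(-p(x+2))+o(1).\]
By rigidity, \(\|A\|,\|G\|\le2+1/p\) w.o.p., and Theorem~\ref{thpow} follows. \qed

\medskip
For the corollary, \(A\) may now be replaced by \(G.\) Keep only the \(k=o(n)\) indices with \(|\gamma_i|\ge2-p^{-1/2}.\) By rigidity, \(2^{-p}G^p\) is within \(o(1)\) of \(O_kDO_k^T,\) where \(D=\operatorname{diag}((\gamma_i/2)^p)\) has \(\|D\|\le1\) and \(D_{11}\to1.\) The frame \(O_k\) is within \(o(1)\) of a white matrix. Chevet's inequality and concentration thus give \(\sup_{x\in T_n}\|O_k^Tx\|\le w_n+o(1),\) which is the upper bound. For the lower bound, choose \(x\in T_n\) as a function of the first column \(u\) of \(O_k,\) with \(|\langle u,x\rangle|=w_n+o(1)\) in probability. Given \(u,\) the other columns contribute at most \(k/n\) in absolute mean. For the cube, \(w_n=n^{-1/2}\E\|u\|_1\to\sqrt{2/\pi}.\) \qed

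\subsection{Prescribed Eigenvectors}\label{svec}

Let \(B\) have entries \(n^{-1/2}((1+\one_{i=j})V'(a_{ij})-a_{ij}),\) and write \(A=U\Lambda U^T.\) Given \(\Lambda,\) the density of \(U\) is proportional to \(\exp(-\sum_{i\le j}V(\sqrt n(U\Lambda U^T)_{ij})).\) For the right action, Lemma~\ref{lrot} applies with \(\Xi=n[\Lambda,U^TBU].\)

Integration by parts gives \(\E[V'(\xi)]=0\) and \(\E[\xi V'(\xi)]=1.\) So the off-diagonal entries of \(B\) are centered and uncorrelated with those of \(A;\) let \(\varsigma^2/n\) be their variance. It follows that for every fixed continuous real function \(g,\)
\begin{equation}\label{free}
\|g(A)Bg(A)\|\le2\varsigma\|g\|_\infty\|g\|_{L^2(\mu_{sc})}+o(1)\quad\text{in probability}.
\end{equation}
To justify this, use the spectral universality theorem of Brailovskaya and van Handel~\cite{bvh}. It concerns a self-adjoint \(N\times N\) matrix \(X\) for which \(X-\E X\) is a sum of independent centered matrices of norm at most \(r.\) With probability \(1-Ne^{-s},\) the spectrum of \(X\) is within Hausdorff distance
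\[C(\sigma_*s^{1/2}+r^{1/3}\sigma^{2/3}s^{2/3}+rs)\]
of that of the Gaussian matrix with the same mean and covariance. Here \(\sigma^2=\|\E(X-\E X)^2\|,\) and \(\sigma_*^2\) is the largest variance of \(\langle v,Xw\rangle\) over unit vectors.

Take \(X=b_0\otimes I+b_1\otimes A+b_2\otimes B\) with fixed self-adjoint coefficients. After a negligible truncation, \(r\le n^{-1/3},\) \(\sigma=O(1)\) and \(\sigma_*=O(n^{-1/2}),\) so the distance is \(o(1)\) for \(s=\log^2n.\) In the Gaussian model, \((A,B)\) becomes \((G_1,\varsigma G_2)\) with independent GOE matrices, up to negligible diagonal terms. This pair converges strongly to \((s_1,\varsigma s_2),\) with \(s_1,s_2\) free standard semicircular elements~\cite{schultz}. By the linearization argument of \cite{ht}, the norm of every polynomial in \((A,B)\) is then asymptotically at most its free value. In Fock space \(s_2=l+l^*,\) with \(l^*g(s_1)^2l=\int g^2d\mu_{sc},\) and (\ref{free}) follows.

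Now partition \([-2,2]\) into \(J\) equal intervals \(\mathcal I_b,\) and let \(I_b=\{i:\gamma_i\in\mathcal I_b\}.\) These blocks have sizes \(K_b\ge cnJ^{-3/2},\) and the eigenvalues in each differ by at most \(4/J+o(1).\) Use (\ref{free}) with \(0\le g\le1\) equal to \(1\) near \(\mathcal I_b\) and \(\int g^2d\mu_{sc}\le2\mu_{sc}(\mathcal I_b).\) It gives \(\|(U^TBU)_b\|\le C\sqrt{K_b/n}+o(1).\) Since \(\|A\|\) and \(\|B\|\) have bounded moments, Lemma~\ref{lrot} yields
\[\limsup_n\dd(U,U\mathbf O)\le CJ^{-1}\max_b\mu_{sc}(\mathcal I_b)^{-1/2}\le CJ^{-1/4}.\]
Given \(A,\) the matrix \((U\mathbf O)_I\) consists of independent uniform frames in the \(J\) spectral subspaces, each with at most \(|I|=o(n)\) columns. By Lemma~\ref{lframe}, \(\dd((U\mathbf O)_I,O_{|I|})\to0.\) Letting \(J\to\infty\) proves Theorem~\ref{thvec}. \qed

\subsection{Two Obstructions}\label{sconv}

\textit{Parts \((a)\) and \((b)\) of Theorem~\ref{thconv}.} Since \(\|A\|\) and \(\|G\|\) are bounded in probability, \((b)\) reduces to \((a)\) with \(p=1.\) Suppose that along a subsequence, \(\|A^p-G^p\|\to0\) in probability under some coupling. Then \(\|[A,G^p]\|\to0.\) Write \(G=O\Lambda O^T\) with \(O\) Haar, and fix \(\theta>0.\) Let \(\mathcal L\) be the space of symmetric matrices \(B\) with \(B_{ij}=0\) whenever \(|\gamma_i^p-\gamma_j^p|>\theta.\) Its dimension is at most \(h(\theta)n^2\) for large \(n,\) where \(h(\theta)\to0\) as \(\theta\to0.\) By rigidity and the commutator bound, with probability \(1-o(1)\) the matrix \(O^TAO\) belongs to a deterministic set \(\mathcal S\) of symmetric matrices defined by
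\[\|B\|\le3,\qquad\tr B=o(n),\qquad\tr B^2=n+o(n),\qquad\inf_{B'\in\mathcal L}\|B-B'\|_F=o(\sqrt n).\]

Let \(\zeta\sim N(0,1),\) and choose a bounded \(1\)-Lipschitz \(\varphi\) with \(\E[\varphi(\xi)]\ne\E[\varphi(\zeta)].\) The function \(F(X)=n^{-2}\sum_{i,j}\varphi(\sqrt nX_{ij})\) is \(n^{-1/2}\)-Lipschitz in Frobenius norm. Conditioning on the first row of \(O\) shows that \(\sqrt n(OBO^T)_{12}\Rightarrow\zeta,\) uniformly in \(B\in\mathcal S.\) The law of \(OBO^T\) is unchanged if \(O\) is restricted to \(SO(n).\) Concentration then gives, for fixed \(\tau>0\) and large \(n,\)
\[\Pp(|F(OBO^T)-\E[\varphi(\zeta)]|>\tau)\le2e^{-c\tau^2n^2}.\]
The set \(\mathcal S\) contains a \(\tau\sqrt n\)-net of itself with at most \((C/\tau)^{h(\theta)n^2}\) elements. For \(\theta\) small in terms of \(\tau,\) a union bound gives \(|F(A)-\E[\varphi(\zeta)]|\le2\tau\) with probability \(1-o(1).\) For small \(\tau,\) this contradicts the law of large numbers.

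\medskip
\textit{Part \((c).\)} Suppose \(\dd(U_I,O_{|I|})\to0\) along a subsequence. Along a further one, \(I\) contains every \(i\) with \(\gamma_i\) in some fixed open subinterval of \([-2,2].\) Choose a smooth \(f\) supported in it with \(\beta=\int xf(x)\,d\mu_{sc}\ne0.\) Rigidity gives a coupling with \(\|f(A)-f(G)\|\to0\) in probability, and hence \(n^{-1}\E\|f(A)-f(G)\|_F^2\to0.\) By exchangeability, \(\sqrt nf(A)_{12}\) and \(\sqrt nf(G)_{12}\) must have the same limit law.

Pizzo, Renfrew and Soshnikov~\cite{prs} proved that \(\sqrt nf(A)_{12}\) converges in law to the sum of \(\beta\xi\) and an independent centered Gaussian variable. For \(G,\) the limit is Gaussian. Comparing characteristic functions shows that \(\xi\) is Gaussian, a contradiction. \qed

\end{document}
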